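# The three-point Secant order 1.839 at roots of unknown multiplicity: a sharp limit of Hausdorff dimension one half

Claude

*Autonomous unpublished manuscript*

**Abstract**

The three-point Secant method has order 1.839 at simple roots, but it is slow at multiple roots and at fractional roots such as that of $x^{1/3}$. This paper determines how much of that loss can be recovered for equations $\pm|x-r|^p g(x)=0$, where $g$ is analytic and free of zeros and the real multiplicity $p>0$ is unknown. For $1.7548\ldots\le\tau\le2$, the largest possible Hausdorff dimension of the set of multiplicities on which one method attains order $\tau$ per evaluation is shown to be

$$\frac{\tau(2-\tau)}{(\tau-1)^3}.$$

At the order of the three-point Secant method this is exactly $1/2$. The upper bound covers all measurable methods that use values of the function and its consecutive derivatives, including randomized methods with unlimited memory. A derivative-free method attains it in exact arithmetic. The corresponding dimension for sets of roots is $1/(\tau(\tau-1)^2)$ for all $\tau\ge1.7548\ldots$

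## 1. Introduction

The order of a root-finding method is usually stated for a simple root, although the user of the method often does not know the multiplicity. The Secant method has order 1.618 at a simple root. The three-point Secant method of Tiruneh (2019), which is algebraically the linear fractional interpolation of Jarratt and Nudds (1965), has order 1.839. Interpolation at more points brings the order as close to 2 as desired (Larkin, 1980; Sidi, 2008; Cassel, 2020).

Tiruneh also applies his method to ill-conditioned roots. He reports convergence for $x^{1/3}$, where the Newton and Secant methods fail, but it takes 93 to 95 iterations. A fourfold root takes 121. Linear convergence of interpolation methods at multiple roots was explained by Stewart (1974). These examples raise the question of whether some modification can keep the order 1.839 when the multiplicity is unknown, and if so, for how many multiplicities.

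Superlinear methods for unknown multiplicity have long been available. Van de Vel (1975) estimates the multiplicity together with the root. King (1977) obtains order 1.618 from two function values per step, and King (1980) obtains the same order by extrapolating Newton's method. Per evaluation, King's orders are $\sqrt{1.618}\approx1.272$.

The known limits on order concern simple roots. Brent, Winograd and Wolfe (1973) proved that methods using function values cannot exceed order 2, even with unlimited memory. Novak, Ritter and Woźniakowski (1995) obtained average-case lower bounds for random smooth functions. Colbrook (2026) proved the Kung–Traub bound $2^{n-1}$ for $n$ evaluations without memory. His proof keeps the root away from the evaluation points and also from the zeros of certain auxiliary functions. The sets $Z_n$ below play a similar part.

A single bound on the order does not settle the question above, because a method can gain speed at special multiplicities by rounding its estimate of $p$. This paper finds the largest possible size of the set of such multiplicities for each order. The answer has the form of the Jarník–Besicovitch theorem on well approximable numbers (see Falconer, 2003), with a maximum taken over all methods.

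## 2. Method development

A function $f$ on $[0,1]$ is called *admissible*, with multiplicity $p>0$ and root $r\in[1/4,3/4]$, if

$$f(x)=|x-r|^p g(x)\quad\text{or}\quad f(x)=\operatorname{sgn}(x-r)\,|x-r|^p g(x),\tag{1}$$

where $g$ is real analytic and has no zero on $[0,1]$.

A *method* chooses nodes $x_1,x_2,\ldots$ in $[0,1]$, each a Borel function of all earlier answers and possibly of a random seed. The first request at a point returns the value of $f$. Further requests at the same point return $f',f'',\ldots$ in turn. Each request counts as one evaluation, and arithmetic is exact and free. With $e_n=\min_{i\le n}|x_i-r|$, the *order* of the method on $f$ is

$$\liminf_{n\to\infty}\big(\log(1/e_n)\big)^{1/n}.$$

A method that hits the root stops and has infinite order. An iteration of classical order $\omega$ with $s$ evaluations per step has order at least $\omega^{1/s}$ in this sense.

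For a method $M$, let $P(M,\tau)$ be the set of $p$ such that, on every admissible function of multiplicity $p$, the order is at least $\tau$ with positive probability. Let $R(M,\tau)$ be the set of $r$ such that the same holds on every admissible function with root $r$. This definition covers locally convergent iterations, since rational starting points can be drawn at random with every choice having positive probability.

Let $\tau_0=1.75487\ldots$ be the real root of $\tau(\tau-1)^2=1$, and put

$$\varphi(\tau)=\frac{\tau(2-\tau)}{(\tau-1)^3},\qquad \psi(\tau)=\frac1{\tau(\tau-1)^2}.$$

Both functions equal 1 at $\tau_0$ and are less than 1 beyond it.

**Theorem 1.** *With the maxima taken over all methods,*

$$\text{(a)}\quad\max_M\ \dim_H P(M,\tau)=\varphi(\tau)\qquad(\tau_0\le\tau\le2),$$

$$\text{(b)}\quad\max_M\ \dim_H R(M,\tau)=\psi(\tau)\qquad(\tau\ge\tau_0).$$

*Both maxima are attained by deterministic methods that use no derivatives.*

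The methods that attain the maxima are developed first. Taking logarithms in Equation (1) gives $\log|f(x)|=p\log|x-r|+h(x)$, with $h$ analytic. Write $L_nv=(-1)^n v[x_1,\ldots,x_n]$ for the signed divided difference, with the usual meaning at repeated nodes. Define

$$Y_n=L_n\log|f|,\qquad H_n=L_nh,\qquad I_n(z)=L_n\log|\cdot-z|,\qquad \pi_n(z)=\prod_{i=1}^n(x_i-z).$$

The number $Y_n$ and the function $I_n$ are known to the method. The divided difference of $1/(x-z)$ is $(-1)^{n-1}/\pi_n(z)$, so

$$Y_n=pI_n(r)+H_n,\qquad I_n'(z)=\frac1{\pi_n(z)}.\tag{2}$$

For $n\ge2$ the functional $L_n$ annihilates constants, so $I_n$ vanishes at infinity. To the left of all the nodes, therefore,

$$I_n(z)=\int_{-\infty}^z\frac{dt}{\pi_n(t)}>0.\tag{3}$$

Suppose that $n\ge3$ and $x_1>\cdots>x_n$. On $(-\infty,x_n)$ the function $I_n$ increases from 0 to $\infty$. So does $I_n/I_{n-1}$, which is the mean of the increasing function $1/(x_n-t)$ over $t<z$ with weight $1/\pi_{n-1}(t)$. If $Y_{n-1}$ and $Y_n$ are positive, neglecting $H_{n-1}$ and $H_n$ thus gives unique estimates $z_n<x_n$ of the root and $q_n$ of the multiplicity:

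$$\frac{I_n(z_n)}{I_{n-1}(z_n)}=\frac{Y_n}{Y_{n-1}},\qquad q_n=\frac{Y_n}{I_n(z_n)}.\tag{4}$$

Fix a target order $\tau\ge\tau_0$. Put $\alpha=1/(\tau(\tau-1))$, $\beta=\tau-1$ and

$$\varepsilon_n=\exp(-\tau^n-n),\qquad a_n=\frac1{n!\,\lceil\exp(\alpha\tau^n)\rceil},\qquad b_n=\frac{\exp(-\beta\tau^n)}{n!}.$$

Note that $\varepsilon_1<1/10$ and $\varepsilon_{n+1}<\varepsilon_n/10$. One of the two estimates is now rounded, with ties broken downwards.

* **Version A** (for $\tau\le2$). Let $p_n$ be the positive multiple of $a_n$ nearest to $q_n$, and let $w_n<x_n$ solve $p_nI_n(w_n)=Y_n$.
* **Version B.** Let $w_n$ be the multiple of $a_n\varepsilon_n$ nearest to $z_n$.

In both versions the next node is

$$x_{n+1}=w_n+\varepsilon_{n+1}.\tag{5}$$

The offset keeps the nodes on one side of the root, at distances of known size.

The iteration is started by a sequence of *runs*, numbered $m=3,4,\ldots$. Run $m$ finds a point $c_m$ that minimizes $|f|$ on a fixed uniform grid in $[1/4,3/4]$ of spacing at most $\varepsilon_m^2$. It takes $x_k=c_m+\varepsilon_k$ for $k\le m$ and applies Equation (5) for $n\ge m$, the nodes being numbered within the run. The run is abandoned for the next one as soon as one of the following tests, made in this order, fails:

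$$Y_{n-1},Y_n>0;\qquad 0<x_n-x_{n+1}\le2\varepsilon_n;\qquad |f(x_{n+1})|\le1/n.\tag{6}$$

The second test keeps the evaluated nodes in $[0,1]$. A value of $f$ that is already known is reused without a new request.

### *2.1 Proof of convergence*

It will be shown that Version A has order at least $\tau$ whenever $p\in P_\tau$, and that Version B has order at least $\tau$ whenever $r\in R_\tau$, where

$$P_\tau=\{p>0:\operatorname{dist}(p,a_n\mathbb Z)\le b_n\text{ for all large }n\},$$

$$R_\tau=\{r\in[1/4,3/4]:\operatorname{dist}(r,a_n\varepsilon_n\mathbb Z)\le b_n\varepsilon_n\text{ for all large }n\}.$$

The basic estimate is stated for arbitrary nodes in $[0,1]$, repetitions included, because it is needed again in Section 2.3. Let $Z_n$ consist of $x_1,\ldots,x_n$ and the real zeros of $I_n$. By Equation (2), $I_n$ is strictly monotone on every interval free of nodes, so $|Z_n|\le2n+1$.

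**Lemma 1.** *If $z\in[0,1]$ and $D=\operatorname{dist}(z,Z_n)>0$, then*

$$2^{-n}D\le|\pi_n(z)I_n(z)|\le2^nD\,\big(2+\log(1/D)\big).\tag{7}$$

*Proof.* On $(z-D,z+D)$ the function $I_n$ is monotone and has no zero, and $|I_n'|\ge2^{-n}/|\pi_n(z)|$. Integrating from $z$ in the direction in which $|I_n|$ decreases gives the lower bound.

For the upper bound let $\Delta=\min_i|x_i-z|$. The first step is to show that

$$|\pi_n(z)I_n(z)|\le\Delta\big(2+\log(1/\Delta)\big).\tag{8}$$

This is immediate for $n=1$. For $n\ge2$, the function $w\mapsto L_n\log(w-\cdot)$ is holomorphic in the upper half-plane, has derivative $1/\pi_n(w)$ and vanishes at infinity. Its boundary value at $z$ has real part $I_n(z)$. Let $\Delta'\le1$ be the second smallest of the numbers $|x_i-z|$, counted with repetition. Integration along the vertical ray from $z$ gives

$$|\pi_n(z)I_n(z)|\le\int_0^\infty\frac{|\pi_n(z)|}{|\pi_n(z+\mathrm it)|}\,dt\le\int_0^\infty\min\Big(1,\frac\Delta t\Big)\min\Big(1,\frac{\Delta'}t\Big)dt=\Delta\Big(2+\log\frac{\Delta'}\Delta\Big).$$

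This proves (8), and hence the upper bound when $\Delta/2\le D\le\Delta$. If $D<\Delta/2$, the nearest point of $Z_n$ is a zero of $I_n$. Between that zero and $z$ one has $|I_n'|\le2^n/|\pi_n(z)|$, so $|\pi_n(z)I_n(z)|\le2^nD$. ∎

Now fix an admissible $f$, with $p\in P_\tau$ for Version A or $r\in R_\tau$ for Version B. In this subsection $C$ denotes constants depending only on $f$ and $\tau$. Suppose that

$$|x_k-r-\varepsilon_k|\le\varepsilon_k/2\qquad(1\le k\le n).\tag{9}$$

The claim is that, once $n$ exceeds a bound depending only on $f$ and $\tau$, the tests (6) are passed and (9) also holds for $k=n+1$.

By (9) the nodes are decreasing, and

$$\pi_{n-2}(r)\le C^n\exp\Big(-\alpha\tau^n-\frac{n^2}2\Big),\qquad \pi_{n-1}(r)\le C^n\exp\Big(-\frac{\tau^n}{\tau-1}-\frac{n^2}2\Big).\tag{10}$$

Cauchy's estimates give $|H_k|\le C^k$. By Equation (3), $x_k$ is the leftmost point of $Z_k$. For $k=n-1$ and $k=n$, Lemma 1 therefore gives

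$$Y_k=pI_k(r)(1+\theta_k),\qquad|\theta_k|\le C^n\pi_{k-1}(r).\tag{11}$$

In particular $Y_{n-1}$ and $Y_n$ are positive for large $n$.

For $z$ in $J=[r-\varepsilon_n/4,\,r+\varepsilon_n/4]$ one has $\varepsilon_k/4\le x_k-z\le2\varepsilon_k$. Since $\log(1/\varepsilon_k)\le C^n$, Lemma 1 also gives

$$\frac{C^{-n}}{\varepsilon_k}\le(\log I_k)'=\frac1{\pi_kI_k}\le\frac{C^n}{\varepsilon_k}\qquad\text{on }J,\quad k=n-1,\,n.\tag{12}$$

The ratio $\varepsilon_n/\varepsilon_{n-1}$ decays faster than any exponential. For large $n$, the derivative of $\log(I_n/I_{n-1})$ on $J$ is thus at least $C^{-n}/\varepsilon_n$. By (11), the value of this function at $r$ differs from $\log(Y_n/Y_{n-1})$ by at most $C^n\pi_{n-2}(r)$. The intermediate value theorem places $z_n$ in $J$ and gives the first estimate below. The second then follows from (11) and (12):

$$|z_n-r|\le C^n\varepsilon_n\pi_{n-2}(r),\qquad |q_n-p|\le C^n\pi_{n-2}(r).$$

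The factor $\exp(-n^2/2)$ in (10) outweighs $C^nn!$. For large $n$ it follows that

$$|z_n-r|\le a_n\varepsilon_n/4,\qquad|q_n-p|\le a_n/4.\tag{13}$$

Next observe that if $|q-p|\le a/4$, then the multiple of $a$ nearest to $q$ lies within $3\operatorname{dist}(p,a\mathbb Z)$ of $p$. Indeed, if that distance is less than $a/4$, then $p$ and $q$ have the same nearest multiple. Otherwise the error is at most $3a/4$.

In Version B this gives $|w_n-r|\le3b_n\varepsilon_n$. In Version A it gives $|p_n-p|\le3b_n$. There $\tau\le2$, so $1/(\tau-1)\ge\beta$, and (10) and (11) give $|\theta_n|\le b_n$ for large $n$. Thus $\log I_n(r)$ differs from $\log(Y_n/p_n)$ by at most $Cb_n$, and (12) applies again. In both versions, for large $n$,

$$|w_n-r|\le C^nb_n\varepsilon_n=\frac{\mathrm e\,C^n}{n!}\,\varepsilon_{n+1}\le\frac{\varepsilon_{n+1}}2.$$

This is (9) for $k=n+1$. It implies the second test in (6). It also implies the third, because $|f(x_{n+1})|\le C\varepsilon_{n+1}^p$. The claim is proved.

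Comparing $|f(c_m)|$ with the value at the grid point nearest to $r$ gives $|c_m-r|\le C\varepsilon_m^2$. A run with large $m$ therefore starts with (9) and is never abandoned.

Consequently, unless the root is hit exactly, some run continues for ever. By (6) its nodes decrease to a zero of $f$, which must be $r$, and

$$0<x_n-r\le2\sum_{k\ge n}\varepsilon_k\le3\varepsilon_n\qquad(n\ge m).$$

Only finitely many evaluations precede this run, and each of its steps uses at most one more. The order is therefore at least $\tau$.

### *2.2 Dimension of the sets on which the order is attained*

At $\tau=\tau_0$ one has $\alpha=\beta$ and $a_n\le b_n$. Hence $P_\tau=(0,\infty)$ and $R_\tau=[1/4,3/4]$, both of dimension 1. Every $P_\tau$ contains the positive rationals, since $1/a_n$ is a multiple of $n!$. Nothing more is needed for $P_2$, as $\varphi(2)=0$.

The other cases follow from a standard estimate (Falconer, 2003, Example 4.6). Suppose that in a nested construction each closed interval of level $n-1$ contains at least $N_n\ge2$ intervals of level $n$, separated by gaps of at least $\eta_n$, with $\eta_n$ decreasing and the lengths tending to zero. Then the limit set has dimension at least

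$$\liminf_{n\to\infty}\frac{\log(N_1\cdots N_{n-1})}{-\log(N_n\eta_n)}.$$

Take intervals of radius $B_n$ about the multiples of $A_n$, where $\log(1/A_n)\sim a\tau^n$, $\log(1/B_n)\sim b\tau^n$ and $a<b<a\tau$. Starting at a sufficiently high level, one can use $N_n=\lfloor B_{n-1}/A_n\rfloor$ and $\eta_n=A_n/2$. The numerator above is then asymptotic to $(a\tau-b)\tau^{n-1}/(\tau-1)$, and the denominator to $b\tau^{n-1}$. The dimension is at least

$$\frac{a\tau-b}{b(\tau-1)}.\tag{14}$$

For $P_\tau$ with $\tau_0<\tau<2$, take $(a,b)=(\alpha,\beta)$, and (14) equals $\varphi(\tau)$. For $R_\tau$ with $\tau>\tau_0$, take $(a,b)=(1+\alpha,\tau)$, and (14) equals $\psi(\tau)$. The two methods therefore reach the dimensions stated in Theorem 1.

### *2.3 Proof that no method does better*

The upper bounds are proved on a random function whose distribution does not depend on the method. Let $\xi_0,\xi_1,\ldots$ be independent and uniform on $[-1,1]$, and put

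$$f(x)=\operatorname{sgn}(x-r)|x-r|^p\exp h(x),\qquad h(x)=\sum_{k\ge0}\xi_k\frac{x^k}{k!}.\tag{15}$$

Here $p$, $r$, $h$ and the seed of the method are independent. For $0<\delta\le1$, a probability distribution is called a *$\delta$-distribution* if it gives every interval $J$ mass at most a constant times $|J|^\delta$.

**Theorem 2.** *Let $t>1$, and assume one of the following.*

*(a) The root is uniform on $[1/4,3/4]$, the multiplicity has a $\delta$-distribution with compact support in $(0,\infty)$, and $\varphi(t)<\delta$.*

*(b) The multiplicity is uniform on $[1,2]$, the root has a $\delta$-distribution on $[1/4,3/4]$, and $\psi(t)<\delta$.*

*Then every method applied to (15) satisfies $\log(1/e_n)=O(t^n)$ almost surely.*

By Fubini's theorem the seed may be fixed. Choose $A$ with $1/A\le p\le A$ almost surely. From now on $C$ depends only on the distributions of $p$ and $r$.

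Put $\sigma_k=\operatorname{sgn}(x_k-r)$. Given the nodes, $Y_1,\ldots,Y_n$ determine the Hermite interpolant of $\log|f|$, and together with the signs they determine the first $n$ answers. Thus $x_{n+1}$ is a Borel function of $\sigma_1,Y_1,\ldots,\sigma_n,Y_n$. For fixed $p$ and $r$, it is a Borel function of $H_1,\ldots,H_n$. If a node equals $r$, all later nodes are set equal to $r$ and $I_k(r)$ is read as zero from then on. This will turn out to have probability zero.

Every derivative of $h$ is bounded by $\mathrm e$ on $[0,1]$, so $|H_k|\le3$.

**Lemma 2.** *Given $p$ and $r$, the vector $(H_1,\ldots,H_n)$ has a density bounded by $n^{n^2}$.*

*Proof.* Condition also on $\xi_n,\xi_{n+1},\ldots$, and write $h=Q_0+T$, where $Q_0$ is the Taylor polynomial of degree less than $n$ and $T$ is now fixed. The coefficient vector of $Q_0$ has density at most $\prod_{k<n}k!\le n^{n^2}$. Define $Q_k$ by

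$$Q_{k-1}(x)=Q_{k-1}(x_k)+(x-x_k)Q_k(x).$$

Then $H_k=(-1)^kQ_{k-1}(x_k)+L_kT$.

When $H_1,\ldots,H_{k-1}$ are fixed, so are $x_1,\ldots,x_k$, and the map $Q_{k-1}\mapsto(H_k,Q_k)$ is affine in the coefficients with determinant $\pm1$. By Fubini's theorem each of these $n$ successive substitutions preserves Lebesgue measure on $\mathbb R^n$. Their composition takes $Q_0$ to $(H_1,\ldots,H_n)$. ∎

The progress of the method is measured by

$$E_k=\big\lfloor\log\big(1/\operatorname{dist}(r,Z_k)\big)\big\rfloor\in\{0,1,\ldots,\infty\}.$$

Since $Z_k$ contains the nodes, $\log(1/e_k)\le E_k+1$. Put $\kappa=1-\delta$ in case (a) and $\kappa=0$ in case (b).

**Lemma 3.** *For $n\ge1$ and nonnegative integers $j_1,\ldots,j_{n+1}$, the probability that $E_k=j_k$ for all $k\le n$ and $E_{n+1}\ge j_{n+1}$ is at most*

$$(Cn)^{n^2}\prod_{k\le n}(3+j_k)^3\cdot\exp\Big(\sum_{i\le n-2}(n-1-i)j_i-\kappa j_n-\delta j_{n+1}\Big).\tag{16}$$

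*Proof.* The event depends only on $p,r,H_1,\ldots,H_n$. By Lemma 2, at the cost of a factor $n^{n^2}$, the distribution of $(H_1,\ldots,H_n)$ may be replaced by Lebesgue measure on $[-3,3]^n$.

For fixed $p$ and $r$, the difference $Y_k-H_k=pI_k(r)$ depends only on $H_1,\ldots,H_{k-1}$. The change to the variables $(Y_1,\ldots,Y_{n-1},H_n)$ therefore preserves Lebesgue measure.

On the event in question, $|x_i-r|>\exp(-j_i-1)$ for $i\le n$. Also $\operatorname{dist}(r,Z_k)\le|x_k-r|$. Lemma 1 gives

$$|Y_k|\le3+\frac{A\,2^k(3+j_k)}{\prod_{i<k}|x_i-r|}\le C^k(3+j_k)\exp(j_1+\cdots+j_{k-1}).$$

The new variables thus lie in a box, independent of $p$ and $r$, of volume at most

$$C^{n^2}\prod_{k<n}(3+j_k)\cdot\exp\Big(\sum_{i\le n-2}(n-1-i)j_i\Big).\tag{17}$$

Interchange the order of integration. Fix a point of this box and one of the $2^n$ choices of $\sigma_1,\ldots,\sigma_n$. It remains to bound the probability of the pairs $(p,r)$ that give these signs and the event. Now $x_1,\ldots,x_n$, $I_n$ and $Z_n$ are fixed. Moreover, $Z_{n+1}$ depends on $(p,r)$ only through the single number $pI_n(r)$.

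Put $d=\exp(-j_n)$, $d'=\exp(-j_{n+1})$ and $K=2^n(3+j_n)$. Split the set of $r\in[1/4,3/4]$ with $d/\mathrm e<\operatorname{dist}(r,Z_n)\le d$ according to the nearest point of $Z_n$ and the side on which it lies. This gives at most $4n+2$ intervals $J$, each of length at most $d$. On each of them $I_n$ has constant sign, and by Lemma 1 the function $\ell=\log|I_n|$ is monotone with

$$\frac1{Kd}\le|\ell'|\le\frac Kd.\tag{18}$$

For $r\in J$ let $u=\log p+\ell(r)$. This quantity ranges over an interval of length at most $K+2\log A$. It determines $pI_n(r)$, and hence determines $Z_{n+1}$, a set of at most $2n+3$ points. The event requires $r$ to lie within $d'$ of one of them.

In case (a), substitute $u$ for $r$ with $p$ fixed, so that $|dr|\le Kd\,|du|$, and then integrate over $p$ first. For fixed $u$, (18) confines $p=\exp(u-\ell(r))\le A$ to at most $2n+3$ intervals of length at most $2AKd'/d$. The contribution of $J$ is at most

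$$C\cdot Kd\cdot K\cdot n\,(Kd'/d)^\delta\le CnK^3d^{1-\delta}(d')^\delta.$$

In case (b), substitute $u$ for $p$ with $r$ fixed, so that $|dp|\le2|du|$, and integrate over $r$ first. The contribution of $J$ is at most $CnK(d')^\delta$.

In both cases the contribution is at most $CnK^3\exp(-\kappa j_n-\delta j_{n+1})$. Multiplying by $(4n+2)2^nn^{n^2}$ and by the volume (17) gives (16). ∎

*Proof of Theorem 2.* The distribution of $r$ has no atoms, so $E_1$ is almost surely finite. Letting $j_{n+1}\to\infty$ in Lemma 3 shows by induction that every $E_n$ is almost surely finite.

Fix $\gamma>0$ and consider the inequality

$$\delta E_{n+1}+\kappa E_n\le\sum_{i\le n-2}(n-1-i)E_i+\gamma\sum_{i\le n+1}E_i+n^3.\tag{19}$$

Summing (16) over all integer vectors that violate (19) shows that it fails with probability at most

$$(Cn)^{n^2}\exp(-n^3)\Big(\sum_{j\ge0}(3+j)^3\exp(-\gamma j)\Big)^{n+1}.$$

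This is summable in $n$. By the Borel–Cantelli lemma, (19) almost surely holds for all large $n$.

No regular growth of the $E_n$ has been assumed, so (19) is used through a weighted sum. Put $G_N=\sum_{i\le N}E_it^{-i}$ and $\gamma'=\gamma t/(t-1)$. Multiply (19) by $t^{-n-1}$ and sum up to $n=N$. Since $\sum_{j\ge1}jt^{-j-2}=\psi(t)$, the result is

$$\delta G_{N+1}+\frac\kappa tG_N\le\psi(t)G_N+\gamma'G_{N+1}+O(1),\tag{20}$$

where the last term is random but bounded in $N$.

The number $\Gamma=\delta+\kappa/t-\psi(t)$ equals $(1-1/t)(\delta-\varphi(t))$ in case (a) and $\delta-\psi(t)$ in case (b). It is positive in both. Choose $\gamma$ so that $\gamma'<\min(\delta,\Gamma)$. Since $G_{N+1}\ge G_N$, Equation (20) gives $(\Gamma-\gamma')G_N\le O(1)$. Hence $G_N$ is bounded and $E_n=O(t^n)$. ∎

*Completion of the proof of Theorem 1.* The upper bounds are trivial at $\tau_0$, so let $\tau>\tau_0$. Let $P^*$ be the set of $p$ for which $M$ has order at least $\tau$ on (15) with positive probability, the root being uniform. By Fubini's theorem $P^*$ is a Borel set containing $P(M,\tau)$.

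Suppose that $\dim_HP^*>\delta>\varphi(\tau)$. Frostman's lemma (Mattila, 1995, Theorem 8.8) states that a Borel set of positive $\delta$-dimensional Hausdorff measure has a compact subset carrying a $\delta$-distribution. Draw $p$ from such a distribution on $P^*$. The order is then at least $\tau$ with positive probability. By continuity, however, there is $t\in(1,\tau)$ with $\varphi(t)<\delta$, and Theorem 2(a) makes the order at most $t$ almost surely. This contradiction shows that $\dim_HP(M,\tau)\le\varphi(\tau)$.

The same argument, with $p$ uniform on $[1,2]$ and Theorem 2(b), gives $\dim_HR(M,\tau)\le\psi(\tau)$. Together with Sections 2.1 and 2.2, this proves Theorem 1. ∎

## 3. Application examples

Table 1 evaluates Theorem 1 at the orders that the multipoint Secant methods have at simple roots.

Table 1. Largest dimensions on which a given order can be kept when the multiplicity is unknown.

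| Order $\tau$ | Method with this order at simple roots | Multiplicities, $\varphi(\tau)$ | Roots, $\psi(\tau)$ |
|---|---|---|---|
| 1.7549 | | 1 | 1 |
| 1.8393 | three-point Secant | exactly 1/2 | 0.772 |
| 1.9276 | four-point Secant | 0.175 | 0.603 |
| 1.9659 | five-point Secant | 0.074 | 0.545 |
| 2 | interpolation at all earlier points | 0 | exactly 1/2 |

The exact value in the second row comes from the characteristic equation $\tau^3=\tau^2+\tau+1$ of the three-point Secant method, which gives

$$(\tau-1)^3=\tau^3-3\tau^2+3\tau-1=2\tau(2-\tau).$$

### *3.1 Cases in which the order can be kept*

Tiruneh's examples $x^{1/3}$ and $(x-2)(x+2)^4$ have roots of multiplicities $1/3$ and 4. They become admissible when a small interval about the root is rescaled to $[0,1]$. Version A with $\tau=2$ has order at least 2 on both, and on every admissible function of rational multiplicity, without being given the multiplicity.

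With $\tau=1.839\ldots$, Version A keeps the three-point Secant order on a set of multiplicities that contains all positive rationals and has dimension $1/2$. These statements are asymptotic. The starting procedure was chosen for ease of proof, and no claim is made about iteration counts in fixed precision.

### *3.2 Cases in which the order cannot be kept*

No method keeps the order 1.839 on an interval of multiplicities around $1/3$, however short the interval. By Theorem 2(a) with $\delta=1$, the order is almost surely at most $\tau_0$ when $p$ is uniform on such an interval, the root is uniform and $h$ is as in (15).

Much stronger prior knowledge can also be insufficient. Suppose that $p-1$ is known to lie in the middle-third Cantor set. The natural measure on that set is a $\delta$-distribution with $\delta=\log2/\log3>0.63$, while $\varphi(1.82)<0.60$. With $p$ drawn from this measure, the order is almost surely at most 1.82, even for a method designed for that set.

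## 4. Conclusion

For admissible equations and orders $\tau_0\le\tau\le2$, one method can attain order $\tau$ on a set of multiplicities of Hausdorff dimension $\tau(2-\tau)/(\tau-1)^3$, and on no set of larger dimension. For every $\tau\ge\tau_0$, the corresponding limit for sets of roots is $1/(\tau(\tau-1)^2)$. Both limits are reached by fitting two divided differences of $\log|f|$ and rounding one of the fitted parameters. Unlimited memory, consecutive derivatives and randomization cannot exceed them. Methods that evaluate a derivative at a point without the lower derivatives are outside the model considered here.

In particular, the order of the three-point Secant method can be extended from simple roots to a set of multiplicities of dimension exactly one half, and no method in this model extends it to a set of larger dimension.

**References**

1. Brent, R.P., Winograd, S. and Wolfe, P. (1973) Optimal iterative processes for root-finding, *Numer. Math.*, **20**, 327-341.
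2. Cassel, S. (2020) Self-accelerating root search and optimisation methods based on rational interpolation, arXiv:2008.04338.
3. Colbrook, M.J. (2026) Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660.
4. Falconer, K. (2003) *Fractal Geometry: Mathematical Foundations and Applications*, Second Edition, Wiley.
5. Jarratt, P. and Nudds, D. (1965) The use of rational functions in the iterative solution of equations on a digital computer, *Comput. J.*, **8**, 62-65.
6. King, R.F. (1977) A secant method for multiple roots, *BIT*, **17**, 321-328.
7. King, R.F. (1980) An efficient one-point extrapolation method for linear convergence, *Math. Comp.*, **35**, 1285-1290.
8. Larkin, F.M. (1980) Root-finding by fitting rational functions, *Math. Comp.*, **35**, 803-816.
9. Mattila, P. (1995) *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press.
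10. Novak, E., Ritter, K. and Woźniakowski, H. (1995) Average-case optimality of a hybrid secant-bisection method, *Math. Comp.*, **64**, 1517-1539.
11. Sidi, A. (2008) Generalization of the secant method for nonlinear equations, *Applied Mathematics E-Notes*, **8**, 115-123.
12. Stewart, G.W. (1974) The convergence of multipoint iterations to multiple zeros, *SIAM J. Numer. Anal.*, **11**, 1105-1120.
13. Tiruneh, A.T. (2019) A modified three-point Secant method with improved rate and characteristics of convergence, arXiv preprint, February 2019.
14. Van de Vel, H. (1975) A method for computing a root of a single nonlinear equation, including its multiplicity, *Computing*, **14**, 167-171.
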